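\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Bounds for Learning to Code Finite State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much training does a frozen coder need to beat a universal coder when the state of the source is hidden? For binary IID sources and Markov chains, H{\o}st-Madsen showed that order $l/\log l$ training symbols suffice for coding sequences of length $l$. He named finite state machine (FSM) sources as the most interesting open case.

We show that FSM sources are harder, by a factor of order exactly $\log^2 l$. With no assumption on mixing or identifiability, the minimax redundancy of a frozen coder with a bounded number of states, trained on $m$ symbols, has order $(\log m)^2/m$. The training needed therefore has order $l\log l$, which exceeds the length of the sequence to be coded. If training may fail only with probability $P_e$, the order is $l\log l\log(1/P_e)$. For general hidden Markov sources the amount lies between $l\log l$ and $l\log^2 l$.

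These rates are achieved by spreading the training about evenly over sequences of lengths $2,4,8,\ldots$. With only $q$ different lengths, the amount needed grows as a power of $l$, and the exponent tends to $1+1/q$ as the number of states grows. In particular, sequences of equal length require nearly quadratic training.
\end{abstract}

\section{Introduction}

A learned source coder is fitted to training data, frozen, and then used on new data from the same source. A universal coder needs no training, but it pays on every sequence for not knowing the source. H{\o}st-Madsen \cite{HM} asked how much training the first needs in order to do as well as the second. For binary IID sources and Markov chains he found that order $l/\log l$ symbols suffice for test sequences of length $l$. He singled out Rissanen's finite state machine (FSM) sources \cite{Ris} as the most interesting generalization, and suggested that they might be harder.\footnote{A sequel \cite{ZH} concerns larger alphabets and FSM. We have not had access to its text, and nothing below relies on it.}

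If the learner is shown the states of the machine, learning reduces to counting, as for a Markov chain. We consider training sequences that are excerpts from a running source, so that the state is never shown. The state can then depend on the distant past, which calls for long training sequences. The source can also stay in one part of its state space for arbitrarily long, which calls for many training sequences. It is not obvious that a budget nearly linear in $l$ can meet both demands.

On the machine learning side, Abe and Warmuth \cite{AW} showed that probabilistic automata can be learned in relative entropy from polynomially many words of the test length. Chen et al.\ \cite{Cov} bounded the probability that a maximum likelihood model badly underestimates a word, a quantity that also appears in our proofs. Training on sequences whose lengths are powers of two has been proposed for language models, to speed up training \cite{DD}. Our results give a statistical reason for such a mixture of lengths.

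On the information theory side, Han, Jiang and Wu \cite{HJW} showed that the next symbol of a hidden Markov sequence of length $m$ can be predicted with risk of order $(\log m)/m$, without mixing assumptions. This does not give a frozen coder, because a new sequence may start in a part of the source that the training sequence never visited \cite{HM}. For Markov chains with visible states, Chen and Ma \cite{CM} determined how the risk on a new sequence depends on the number and the common length of the training sequences. There the shortest sequences are optimal up to a constant factor. With hidden states the answer turns out to be quite different.

We now state the problem. The alphabet $\A$ is finite and contains $0$ and $1$, and code lengths are in nats. A \emph{model} $\theta$ with $k$ states gives, for each state $s$, the probability $\theta(a,s'|s)$ of emitting $a$ and moving to $s'$. It has $d=k^2|\A|$ entries. Let $P_\theta(x|s)$ be the probability that the output from state $s$ begins with the word $x$. A \emph{hidden Markov source} is a model started in a stationary distribution of its states. It is an \emph{FSM source} if $s$ and $a$ determine $s'$. The learner knows only $k$ and $\A$.

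A \emph{frozen coder} with $K$ states is a $K$-state model together with an initial distribution. It defines a distribution $Q$ on words, and arithmetic coding gives code length $-\ln Q(x)$, up to a constant that we ignore. We keep $K$ fixed as the lengths grow. Some such restriction is needed, since a universal code is itself one fixed distribution on $\A^l$. For a source $P$ with entropy rate $H(P)$ the redundancy is
\[
R_l(Q,P)=\frac1l E_P[-\ln Q(X^l)]-H(P)\ \ge 0 .
\]
The benchmark is the universal redundancy $R_l^+=\min_Q\sup_PR_l(Q,P)$, where the minimum is over all distributions on $\A^l$. For both source classes it is known that $R_l^+=\Theta((\ln l)/l)$ \cite{Ris,HJW}.

A \emph{learner} with budget $m$ fixes lengths $t_1,\ldots,t_n$ with $\sum_it_i\le m$. It receives independent source sequences of these lengths and outputs a frozen coder $Q$, possibly using randomization. We use the two criteria of \cite{HM}, average redundancy and redundancy with error probability $P_e$:
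\begin{align*}
R_l^+(m)&=\inf_{\text{learners}}\ \sup_P E[R_l(Q,P)],\\
a_l(m,P_e)&=\inf\Big\{a:\ \sup_P\Pr(R_l(Q,P)>a)\le P_e\text{ for some learner}\Big\}.
\end{align*}
Both are nonincreasing in $m$. The question is how large $m$ must be to bring them below $R_l^+$.

For FSM sources we determine both quantities up to constant factors (Theorem \ref{thm:fsm}), and the answer is $m=\Theta(l\ln l)$. For hidden Markov sources we come within one logarithm (Theorem \ref{thm:hmm}). Finally, we show that for $k\ge3$ no bounded number of different training lengths comes close to this (Theorem \ref{thm:few}).

\section{FSM Case}

The direct generalization of the coder in \cite{HM} keeps the machine of the source, that is, its next-state function, and inserts estimated emission probabilities. This needs $m$ of order at least $l^2/\ln l$, even when the machine is known.

\begin{prop}\label{prop:plug}
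There are a machine with four states and five letters and a constant $c>0$ with the following property. For $l$ sufficiently large and $l\le m\le l^2$, every learner whose coder uses this machine has $E[R_l(Q,P)]\ge cl/m$ for some source $P$ on the same machine.
\end{prop}
\begin{proof}
The states are $1,2,3,4$ and the letters are $1,2,3,4,*$. The letter $*$ exchanges states $1\leftrightarrow3$ and $2\leftrightarrow4$, and the other letters keep the state. Let $\epsilon=1/(2m)$. In the source $P$, state $s$ emits $*$ with probability $\epsilon$ and the letter $s$ otherwise. The source $P'$ is the same except that states $3$ and $4$ trade letters. Both start uniformly. With probability at least $\frac12$ the training contains no $*$, and on this event the two training distributions agree.

Say that a state of the coder \emph{serves} a letter if it emits it with probability above $\frac12$. Say that the coder \emph{links} $(a,b)$ if some state serves $a$ and its image under $*$ serves $b$. A coder that links $(1,3)$ and $(2,4)$ has exactly one state serving each of $1,2,3,4$, so it does not link $(1,4)$. Let $(a,b)$ be one of these three pairs that is not linked. Then $Q(a^u{*}b^v)\le2^{-\min(u,v)}$.

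Under one of the two sources, each word $a^u{*}b^v$ with $u+v=l-1$ has probability at least $\epsilon/8$. For that source
\[
R_l\ge\frac{\epsilon\ln2}{8l}\left\lfloor\frac{(l-1)^2}{4}\right\rfloor-\epsilon\ln\frac e\epsilon ,
\]
which is at least a constant times $l/m$. Averaging over the two sources gives the claim.
\end{proof}

One event that was not seen in training leaves this coder in the wrong state for the rest of the sequence. We therefore let the coder restart. For a $K$-state model $\eta$ and an integer $T\ge2$, let $Q_{\eta,T}$ be the frozen coder with uniform initial state and entries
\begin{equation}\label{eq:restart}
\Big(1-\frac1T\Big)\eta(a,s'|s)+\frac1{TK|\A|}.
\end{equation}
The same smoothing is used for tracking experts \cite{HW}, and the splitting in the next proof resembles partition tree weighting \cite{PTW}.

For any model we write $\bar P_\theta(x)=\max_sP_\theta(x|s)$, and we write $\bar Q$ for this function when the model is that of the coder $Q$. With $k$ states,
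\begin{equation}\label{eq:sub}
\bar P_\theta(xy)\le\bar P_\theta(x)\bar P_\theta(y),\qquad \sum_{x\in\A^t}\bar P_\theta(x)\le k .
\end{equation}
The first lemma shows that a word that $\eta$ codes badly costs only a logarithm, however long the word is, provided that we account for all shorter scales as well.

\begin{lem}\label{lem:patch}
Let $P$ be a source with model $\theta$, and let $\eta$ be a $K$-state model. Let $B\ge2$ and $J\ge1$ be integers, $T=B^J$ and $\Gamma\ge1$. Call a word $x$ \emph{bad} if $\bar P_\eta(x)<\bar P_\theta(x)/\Gamma$, and let $b_j$ be the probability that a source word of length $B^j$ is bad. Then for every $l\ge1$,
\[
R_l(Q_{\eta,T},P)\le\Big(\frac1T+B\sum_{j=1}^J\frac{b_j}{B^j}\Big)\ln(4K|\A|\Gamma T)+\frac{\ln K}l .
\]
\end{lem}
\begin{proof}
Write $Q=Q_{\eta,T}$. Cut a source word $x$ of length $nT$ into $n$ blocks of length $T$. Split every bad block of length greater than one into $B$ equal parts, and repeat. This ends with pieces $y_1,\ldots,y_N$, each of which is a single letter or is not bad. Each split adds $B-1$ pieces, so by stationarity
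\begin{equation}\label{eq:pieces}
E[N]\le nT\Big(\frac1T+B\sum_{j=1}^J\frac{b_j}{B^j}\Big).
\end{equation}

Let $y_i'$ be $y_i$ without its last letter, and let the state $s_i$ attain $\bar P_\eta(y_i')$. Then $\bar P_\eta(y_i')\ge\bar P_\theta(y_i)/\Gamma$. Indeed, the left side is $1$ for a single letter, and it is always at least $\bar P_\eta(y_i)$.

Consider the paths of the coder that start in $s_1$, emit each $y_i'$ through the first term of (\ref{eq:restart}), and use the second term to emit the last letter of $y_i$ and move to $s_{i+1}$. The final state $s_{N+1}$ is arbitrary. These paths give
\[
\bar Q(x)\ge\Big(1-\frac1T\Big)^{nT}\prod_{i=1}^N\frac{\bar P_\theta(y_i)}{K|\A|\Gamma T}
\ge\frac{P(x)}{(4K|\A|\Gamma T)^N},
\]
where we used (\ref{eq:sub}), $(1-1/T)^T\ge\frac14$ and $N\ge n$.

Put $c_t=E[-\ln\bar Q(X^t)]$. By (\ref{eq:sub}) and stationarity, $c_{t+t'}\ge c_t+c_{t'}$. Hence, if $l$ divides $n$,
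\[
\frac{c_l}l\le\frac{c_{nT}}{nT}\le\frac{H(X^{nT})}{nT}+\frac{E[N]}{nT}\ln(4K|\A|\Gamma T).
\]
Now insert (\ref{eq:pieces}), let $n\to\infty$, and use $Q\ge\bar Q/K$.
\end{proof}

For the converse, let $U_p$ be the binary IID source with $P(X=1)=p$. A mixture $\sum_iw_iU_{p_i}$ of at most $k$ such sources is an FSM source whose state never changes. Its entropy rate is $\sum_iw_iH(U_{p_i})$, so
\begin{equation}\label{eq:mix}
R_l\Big(Q,\sum_iw_iU_{p_i}\Big)=\sum_iw_iR_l(Q,U_{p_i}).
\end{equation}
The second lemma shows that a frozen coder can be matched to only a few time scales.

\begin{lem}\label{lem:scales}
For every $K$ there is an integer $h_0\ge1$ with the following property. If $Q$ is a frozen coder with $K$ states and $h\ge h_0$ is an integer, then
\[
R_l(Q,U_{2^{-j}})\ge\frac{h2^{-j}}{100}
\]
for all integers $j\ge1$ with $2^j\le l$, with at most $4Kh$ exceptions.
\end{lem}
\begin{proof}
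Let $\eta$ be the model of $Q$, and let $\mathbf M_a$ be the matrix with entries $\eta(a,s'|s)$. Put $\phi(g)=\sum_sP_\eta(0^{g-1}1|s)$, so that $\sum_{g\ge1}\phi(g)\le K$. For $0<u<1$ let
\[
F(u)=\sum_{g\ge1}\phi(g)(1-u)^g=(1-u)\mathbf 1^{\mathsf T}\big(\mathbf I-(1-u)\mathbf M_0\big)^{-1}\mathbf M_1\mathbf 1 .
\]
If $\phi\equiv0$, the coder never emits $1$ and all the redundancies are infinite. Otherwise $0<F\le K$ and $F'\le0$. By Cramer's rule, $F$ is a rational function with at most $K$ zeros and $K$ poles in the complex plane. List these, with multiplicity, as $z_i$. Call $j$ exceptional if $2^{-h}<2^j|z_i|<2^h$ for some $i$. There are at most $4Kh$ such $j$.

Fix any other $j$, and put $\tau=2^j$ and $u=1/\tau$. For $2^{-h/2}u\le v\le u$,
\[
\frac{vF'(v)}{F(v)}=\sum_i\pm\frac v{v-z_i},
\]
with plus for zeros and minus for poles. Each fraction is within $1/(2^{h/2}-1)$ of $1$ if $|z_i|\le2^{-h}u$, and within the same distance of $0$ if $|z_i|\ge2^hu$. So the sum is within $\delta=2K/(2^{h/2}-1)$ of an integer $\alpha$ that does not depend on $v$, and $|\alpha|\le K$.

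Take $h_0$ so large that $\delta\le\frac12$. Then $\alpha\le0$, because $F'\le0$. If $\alpha=0$, then $u|F'(u)|\le K\delta$. If $\alpha\le-1$, integrating $vF'/F\le-\frac12$ over the interval gives $F(u)\le K2^{-h/4}$, while $u|F'(u)|\le2KF(u)$. In both cases $u|F'(u)|\le2K^22^{-h/4}$. Since $gu(1-u)^{g-1}\ge1/(2e)$ for $\tau/2<g\le\tau$, we obtain
\begin{equation}\label{eq:phi}
\sum_{\tau/2<g\le\tau}\phi(g)\le11K^22^{-h/4}.
\end{equation}

Let $\mathcal F$ be the set of binary words of length $\tau$ whose first $1$ lies in the second half. Then $U_u(\mathcal F)=y(1-y)\ge\frac15$, where $y=(1-u)^{\tau/2}\in[\frac12,e^{-1/2}]$. The sum of $\bar Q$ over $\mathcal F$ is bounded by (\ref{eq:phi}), and its sum over the other words is at most $K$. For $h_0$ large enough, the log-sum inequality therefore gives
\[
\sum_{x\in\{0,1\}^\tau}U_u(x)\ln\frac{U_u(x)}{\bar Q(x)}\ge\frac15\ln\frac{2^{h/4}}{11K^2}-\ln(2K)\ge\frac h{50}+\ln K .
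\]
For words of any other length the same sum is at least $-\ln K$. Cut the test sequence into $\lfloor l/\tau\rfloor\ge l/(2\tau)$ blocks of length $\tau$ and a remainder. By $Q\le\bar Q$ and (\ref{eq:sub}), $lR_l(Q,U_u)\ge\frac l{2\tau}\cdot\frac h{50}$.
\end{proof}

Our learners search the finite set $\Theta$ of $k$-state models whose entries are multiples of $1/(mk|\A|)$. Its size is at most $G=(mk|\A|+1)^d$. For every model $\theta$ there is a $\theta^\circ\in\Theta$ with the same zero entries and
\begin{equation}\label{eq:round}
\theta^\circ\ge(1-1/m)\,\theta\quad\text{in every entry.}
\end{equation}
To obtain it, round the right side up to the grid. The total for each state is still at most $1$, and the remainder can be added to a positive entry. For $m\ge2$ and words of length at most $m$, (\ref{eq:round}) gives $\bar P_{\theta^\circ}\ge\bar P_\theta/4$.

We can now state the main theorem.

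\begin{thm}\label{thm:fsm}
Consider FSM sources with $k\ge2$ states and frozen coders with $K\ge2k$ states. There are constants $c,C>0$, depending only on $k$, $K$ and $|\A|$, such that for $m$ sufficiently large, $l\ge\sqrt m$ and $\frac1m\le P_e\le\frac1{16}$,
\begin{align}
c\,\frac{\ln^2m}m&\le R_l^+(m)\le C\,\frac{\ln^2m}m+\frac{\ln(2k)}l,\label{eq:avg}\\
c\,\frac{\ln^2m}m\ln\frac1{P_e}&\le a_l(m,P_e)\le C\,\frac{\ln^2m}m\ln\frac1{P_e}+\frac{\ln(2k)}l.\label{eq:pe}
\end{align}
The lower bounds hold for every fixed $K\ge1$. The upper bounds hold for all $l\ge1$, with one learner that depends on neither $l$ nor $P_e$.
\end{thm}
\begin{proof}
\emph{Converse:} We hide a rare component at a time scale that receives little of the budget and to which the coder is not matched. Put
\[
J=\lfloor\tfrac12\log_2m\rfloor,\qquad\rho=2^{-J},\qquad\lambda=\frac1{40}\ln\frac1{P_e},\qquad r=\frac{\lambda J}m .
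\]
Let $P_0=U_\rho$, and for $j=1,\ldots,J$ let
\[
P_j=(1-w_j)U_\rho+w_jU_{2^{-j}},\qquad w_j=r2^j .
\]
For large $m$ we have $w_j\le\lambda J/\sqrt m\le\frac12$.

We first bound the divergence for one training sequence of length $t$. Write $p=2^{-j}\ge\rho$ and $w=w_j$, and let $L=U_p(X^t)/U_\rho(X^t)$. With $E_0$ the expectation under $P_0$,
\[
D(P_0^t\|P_j^t)=-E_0\ln(1+w(L-1))\le-\ln(1-w)\le2w .
\]
For $tp<1$ we need a better bound. Let $L'=L$ if $X^t$ contains at most one $1$, and $L'=0$ otherwise. Then $E_0L'\ge1-(tp)^2/2$. There are three cases:
\begin{itemize}
\item If there is no $1$, then $1-tp\le L'\le1$.
\item If there is exactly one $1$, then $|L'-1|\le p/\rho$. This has probability at most $t\rho$.
\item Otherwise $L'=0$. This has probability at most $(t\rho)^2/2\le(tp)^2/2$.
\end{itemize}
Hence $E_0(L'-1)^2\le\frac32(tp)^2+tp^2/\rho$. We have $L\ge L'$, and $-\ln(1+y)\le-y+y^2$ for $y\ge-\frac12$, so the divergence is at most $2w(tp)^2+tw^2p^2/\rho$. Since $wp=r$, for every $t$
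\[
D(P_0^t\|P_j^t)\le2rt\min\Big\{\frac t{2^j},\frac{2^j}t\Big\}+\frac{tr^2}\rho .
\]
The minimum sums to at most $4$ over $j$. Let $D_j$ be the divergence between the distributions of the whole training set under $P_0$ and $P_j$. Whatever the lengths are, for large $m$
\begin{equation}\label{eq:div}
\frac1J\sum_{j=1}^JD_j\le\frac{8rm}J+\frac{mr^2}\rho\le8\lambda+\frac{\lambda^2J^2}{\sqrt m}\le9\lambda .
\end{equation}

Let $h=\lfloor J/(8K)\rfloor$, which is at least $h_0$ for large $m$. By (\ref{eq:mix}) and Lemma \ref{lem:scales}, every coder satisfies
\begin{equation}\label{eq:event}
R_l(Q,P_j)\ge rh/100
\end{equation}
for at least half of the indices $j\le J$. Draw $j$ uniformly. If the learner is trained on $P_0$, then (\ref{eq:event}) has probability at least $\frac12$. Let $\beta$ be its probability if the learner is trained on $P_j$. By (\ref{eq:div}) and the data processing inequality, $9\lambda\ge\frac12\ln\frac1\beta-\ln2$. Thus
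\[
\beta\ge\tfrac14P_e^{0.45}>P_e ,
\]
where we used $P_e\le\frac1{16}$. So (\ref{eq:event}) has probability above $P_e$ under some $P_j$, and $a_l(m,P_e)\ge rh/100$. This is the lower bound in (\ref{eq:pe}). Taking $P_e=\frac1{16}$ and using $R_l\ge0$ gives the lower bound in (\ref{eq:avg}).

\emph{Achievability:} We turn the problem into one of classification, with a VC dimension that does not depend on the word length. Let $\Theta'$ be the set of FSM models in $\Theta$, and let $\theta$ be the model of the source, so that $\theta^\circ\in\Theta'$. For words of length at most $m$ and $\eta\in\Theta'$, define
\[
W(x)=\max_{\eta'\in\Theta'}\bar P_{\eta'}(x),\qquad\Gamma_0=4kGm^3,\qquad S_\eta=\{x:\bar P_\eta(x)\ge W(x)/\Gamma_0\}.
\]
By (\ref{eq:sub}), $\sum_{x\in\A^t}W(x)\le kG$. Since $P\le4\bar P_{\theta^\circ}$, for every $t\le m$
\begin{equation}\label{eq:typ}
P(X^t\notin S_{\theta^\circ})\le4kG/\Gamma_0=m^{-3}.
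\end{equation}

To bound the VC dimension of the sets $S_\eta$, fix which entries of $\eta$ are positive. There are at most $2^d$ choices. An FSM has at most one path from $s$ that emits $x$, so $P_\eta(x|s)$ is zero or a monomial in the positive entries. The condition $P_\eta(x|s)\ge W(x)/\Gamma_0$ is therefore either constant or a linear inequality in the logarithms of these entries. For $v$ words there are at most $kv$ such inequalities in at most $d$ variables, and they have at most $(kv+1)^d$ truth patterns. If the words are shattered, then $2^v\le2^d(kv+1)^d$. So the VC dimension is at most a number $V$ that depends only on $k$ and $|\A|$.

We use the following theorem of Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{Maj}. Let a target set belong to a class of VC dimension $V$. Draw three independent IID samples of size $n$ from any distribution, labelled by the target. Apply to each sample the same rule, which returns some set in the class that is consistent with the labels. Then for $0<\delta\le\frac12$, with probability at least $1-\delta$, the majority vote of the three sets has error
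\[
O\Big(\frac Vn\log\log\min\Big\{\frac nV,\frac1\delta\Big\}+\frac1n\log\frac1\delta\Big).
\]
We need only the consequence that the error is $O(V\ln(1/\delta)/n)$.

Now let $T=2^J$ be the largest power of two not exceeding $m/(20\ln m)$. The learner asks for
\[
n_j=8T2^{-j}+\lceil3\ln m\rceil\quad\text{sequences of length }2^j,\qquad j=1,\ldots,J .
\]
Their total length is at most $8TJ+2T\lceil3\ln m\rceil\le20T\ln m\le m$.

Let $\mu$ be the distribution of a source word of random length $2^j$, where $j\in\{1,\ldots,J\}$ has probability $2^{-j}/(1-2^{-J})$. The learner forms two independent samples of size $T$ from $\mu$, by drawing $2T$ lengths and taking an unused training sequence for each. The number $N_j$ of draws of length $2^j$ is binomial with mean at most $4T2^{-j}$. The probability of running out of this length is therefore at most
\[
e^{-n_j}E[e^{N_j}]\le e^{2E[N_j]-n_j}\le m^{-3}.
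\]

For $i=1,2$, let $\eta_i$ be the first model of $\Theta'$, in a fixed order, such that $S_{\eta_i}$ contains the whole of sample $i$. If there is none, or if the sequences ran out, let $\eta_i$ be the first model of $\Theta'$. Let $\eta$ be the $2k$-state model that is the disjoint union of $\eta_1$ and $\eta_2$. The learner outputs $Q_{\eta,T}$.

By (\ref{eq:typ}), except with probability $(J+2T)m^{-3}\le P_e/2$, no length runs out and both samples lie in $S_{\theta^\circ}$. In that case $S_{\eta_1}$ and $S_{\eta_2}$ are the outputs of the rule ``take the first consistent set'' for the target $S_{\theta^\circ}$. A word of $S_{\theta^\circ}$ outside $S_{\eta_1}\cup S_{\eta_2}$ is an error of the majority vote, whatever a third sample would have given. So the theorem, with $\delta=P_e/2$, shows that with probability at least $1-P_e$
\begin{equation}\label{eq:miss}
\mu\big(x\notin S_{\eta_1}\cup S_{\eta_2}\big)\le m^{-3}+O\Big(\frac VT\ln\frac1{P_e}\Big).
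\end{equation}

On $S_{\eta_1}\cup S_{\eta_2}$ we have $\bar P_\eta\ge W/\Gamma_0\ge\bar P_\theta/(4\Gamma_0)$. In Lemma \ref{lem:patch}, with $B=2$ and $\Gamma=4\Gamma_0$, the sum $\sum_jb_j2^{-j}$ is therefore bounded by (\ref{eq:miss}). Since $1/T\le40(\ln m)/m$ and $\ln\Gamma=O(\ln m)$, the lemma gives the upper bound in (\ref{eq:pe}).

Finally, the coder gives every letter conditional probability at least $1/(T|\A|)$, so always $R_l\le\ln(T|\A|)$. Integrating the tail bound over $\frac1m\le P_e\le\frac1{16}$, and using this on the remaining probability $\frac1m$, gives the upper bound in (\ref{eq:avg}).
\end{proof}

Comparing with $R_l^+=\Theta((\ln l)/l)$, the least budget that beats universal coding is
\begin{equation}\label{eq:budget}
m=\Theta(l\ln l)\quad\text{on average},\qquad m=\Theta\Big(l\ln l\,\ln\frac1{P_e}\Big)\quad\text{for }\frac1l\le P_e\le\frac1{16}.
\end{equation}
Thus the training must be longer than the test sequence, while for a Markov chain it can be shorter. The two extra logarithms have separate causes. The budget has to be shared among $\ln m$ time scales, and each event that training missed costs the coder $\ln m$ nats.

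The converse uses only mixtures of two binary IID sources, but it does not depend on their being nonergodic. Let the two states of $P_j$ switch with probabilities $\epsilon w_j$ and $\epsilon(1-w_j)$. This gives an irreducible hidden Markov source, or an irreducible FSM source if a third letter announces each switch. As $\epsilon\to0$ the training distribution converges to that under $P_j$, and for each $Q$ the lower limit of the redundancy is at least $R_l(Q,P_j)$. By Fatou's lemma the lower bounds persist.

\section{Extension to Hidden Markov Sources}

The lower bounds of Theorem \ref{thm:fsm} also apply to the larger class of hidden Markov sources. The VC argument does not, since $P_\eta(x|s)$ is now a sum over many paths. We use maximum likelihood instead. This loses one logarithm, but it needs only $k$ states and gives a bound that is linear in $d$ up to logarithms.

Let $B\ge2$ and $J\ge1$ be integers, and suppose that $T=B^J$ satisfies $JT\le m$. The learner asks for $n_j=\lfloor m/(JB^j)\rfloor$ sequences of length $B^j$, for $j=1,\ldots,J$. It maximizes the likelihood of the training set over all models in $\Theta$ and all initial distributions on the same grid. If $\eta$ is the maximizing model, it outputs $Q_{\eta,T}$.

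\begin{thm}\label{thm:hmm}
There is an absolute constant $C$ such that, for every $k$-state hidden Markov source $P$ and $0<P_e<1$, with probability at least $1-P_e$ and for all $l\ge1$,
\begin{equation}\label{eq:hmm}
R_l(Q_{\eta,T},P)\le C\Big(\frac1T+\frac{BJ}m\Big(d\ln(dm)+\ln\frac1{P_e}\Big)\Big)\ln(dm)+\frac{\ln k}l .
\end{equation}
In particular, for $K\ge k$, $m\ge2$ and an absolute constant $C'$,
\begin{equation}\label{eq:hmmavg}
R_l^+(m)\le C'\,\frac{d\ln^3(dm)}m+\frac{\ln k}l .
\end{equation}
\end{thm}
\begin{proof}
The first step is the standard Hellinger bound for maximum likelihood \cite{vdG}. Denote the training sequences by $Y_1,\ldots,Y_n$. There are at most $G^2$ candidate pairs of a model and an initial distribution. For a candidate with word distribution $P'$, put
\[
\Delta_j(P')=\sum_{|x|=B^j}\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2 .
\]
By independence,
\[
E\prod_i\sqrt{P'(Y_i)/P(Y_i)}=\prod_j\big(1-\tfrac12\Delta_j(P')\big)^{n_j}\le e^{-\frac12\sum_jn_j\Delta_j(P')}.
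\]
By Markov's inequality and a union bound, with probability at least $1-P_e$ every candidate satisfies
\[
\prod_i\sqrt{P'(Y_i)/P(Y_i)}\le\frac{G^2}{P_e}\,e^{-\frac12\sum_jn_j\Delta_j(P')}.
\]
Rounding the true model and its initial distribution as in (\ref{eq:round}) gives a candidate with likelihood at least $(1-1/m)^{m+n}\ge\frac1{16}$ times that of $P$. So for the maximizer $\hat P$ the left side is at least $\frac14$, and
\[
\sum_jn_j\Delta_j(\hat P)\le2\ln\frac{4G^2}{P_e}.
\]

Take $\Gamma=4km$ in Lemma \ref{lem:patch}. Since $\bar P_\eta\ge\hat P$, a bad word $x$ satisfies
\[
\hat P(x)<\frac{P(x)}4\qquad\text{or}\qquad P(x)<\frac{\bar P_\theta(x)}{km}.
\]
In the first case $P(x)\le4\big(\sqrt{P(x)}-\sqrt{\hat P(x)}\big)^2$. The second case has probability at most $1/m$, by (\ref{eq:sub}). Hence $b_j\le4\Delta_j(\hat P)+1/m$. As $n_j\ge m/(2JB^j)$ and $\sum_jn_j\le m$,
\[
\sum_j\frac{b_j}{B^j}\le\frac{2J}m\sum_jn_jb_j\le\frac{2J}m\Big(8\ln\frac{4G^2}{P_e}+1\Big).
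\]
Now $\ln G\le d\ln(dm+1)$ and $4k|\A|\Gamma T\le16dm^2$, so Lemma \ref{lem:patch} gives (\ref{eq:hmm}).

For (\ref{eq:hmmavg}), take $B=2$ and the largest $J$ with $J2^J\le m$. Then $1/T<2(J+1)/m$. The learner does not depend on $P_e$, so (\ref{eq:hmm}) can be integrated over $P_e$.
\end{proof}

For hidden Markov sources with a fixed number $k\ge2$ of states, the training needed to beat universal coding is thus $\Omega(l\ln l)$ and $O(l\ln^2l)$.

Theorem \ref{thm:hmm} also covers learners that use only a fixed number $q$ of different lengths. Taking $J=q$ and $B=\lceil m^{1/(q+1)}\rceil$ gives average redundancy
\begin{equation}\label{eq:qup}
O\big(m^{-q/(q+1)}\ln^2m\big)+\frac{\ln k}l .
\end{equation}
This is polynomially worse than (\ref{eq:hmmavg}). The last theorem shows that such a loss cannot be avoided, even for FSM sources.

\begin{thm}\label{thm:few}
Fix $k\ge3$, $K\ge1$ and $q\ge1$, and let
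\[
\gamma=\frac1{q+1}\Big(q+\frac1{k-1}\Big)<1 .
\]
There are constants $c,C>0$ such that, for $m\ge2$ and $l\ge Cm^\gamma$, every learner that uses at most $q$ different lengths has $E[R_l(Q,P)]\ge cm^{-\gamma}$ for some $k$-state FSM source $P$.
\end{thm}
\begin{proof}
We hide a component in a gap between the training lengths. The long sequences are too few to meet it. Moment matching, a standard device for mixtures \cite{WY}, conceals it from the short ones.

One of the $q+1$ open intervals $(m^{i/(q+1)},m^{(i+1)/(q+1)})$, $0\le i\le q$, contains no training length. Call it $(t,t')$. Put $g=k-1$ and $\tau_0=t^{1-1/g}(t')^{1/g}$, and let $\tau$ be the power of two with $\tau_0\le\tau<2\tau_0$. Then
\begin{equation}\label{eq:tau}
t'/\tau_0=m^{1-\gamma},\qquad1\le\tau_0\le m^\gamma .
\end{equation}
Let $I=8Kh_0$ and $p_j=2^{-j}/\tau$ for $j=1,\ldots,I$. Let $\ell_0,\ldots,\ell_{g-1}$ be the Lagrange polynomials for the nodes $z_i=i/(g\tau)$, $0\le i<g$. They sum to $1$, and $|\ell_i(p_j)|\le b$, where $b=g^g$.

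Put $w=t'/(8gbm)$. Let $\nu_0$ have mass $bw$ at each of $z_1,\ldots,z_{g-1}$, and the remaining mass, which is at least $bw$, at $z_0$. With $\delta_z$ the unit mass at $z$, let
\[
\nu_j=\nu_0+w\Big(\delta_{p_j}-\sum_i\ell_i(p_j)\delta_{z_i}\Big),\qquad j=1,\ldots,I.
\]
This is a probability distribution with at most $k$ atoms and with mass at least $w$ at $p_j$. So each $P_j=\int U_p\,d\nu_j(p)$, $0\le j\le I$, is a $k$-state FSM source.

Consider one training sequence of length $s$. For every $s$,
\[
\|P_j^s-P_0^s\|_1\le(1+gb)w\le2gbw .
\]
For a second bound, let $|\psi|\le1$ be a function on $\{0,1\}^s$, and let $\Psi(p)$ be its mean under $U_p$. Differentiating in $p$ replaces $\psi$ by a sum of $s$ differences of its values, so $|\Psi^{(g)}|\le(2s)^g$ on $[0,1]$. By the remainder formula for interpolation,
\[
\Big|\Psi(p_j)-\sum_i\ell_i(p_j)\Psi(z_i)\Big|\le\frac{(2s/\tau)^g}{g!}\le2\Big(\frac s\tau\Big)^g .
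\]
For $s\le t$ this gives $\|P_j^s-P_0^s\|_1\le2wst^{g-1}/\tau_0^g=2ws/t'$.

The sequences with $s\le t$ have total length at most $m$, and there are at most $m/t'$ other sequences. Thus the distributions of the whole training set under $P_j$ and $P_0$ are at $L_1$ distance at most
\[
(2+2gb)\frac{wm}{t'}\le\frac12 ,
\]
and the probabilities of any event differ by at most $\frac14$.

If $l\ge2^{I+1}m^\gamma$, then $1/p_j\le l$ for all $j\le I$. By Lemma \ref{lem:scales} with $h=h_0$, every coder has $R_l(Q,U_{p_j})\ge p_j/100$ for at least half of these $j$. So for some $j$ this event has probability at least $\frac12$ under training from $P_0$, and at least $\frac14$ under training from $P_j$. By (\ref{eq:mix}) and (\ref{eq:tau}),
\[
E[R_l(Q,P_j)]\ge\frac{wp_j}{400}\ge c\,\frac{t'}{m\tau_0}=cm^{-\gamma}.\qedhere
\]
\end{proof}

By (\ref{eq:qup}) and Theorem \ref{thm:few}, the least budget that beats universal coding with $q$ lengths satisfies
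\[
c\Big(\frac l{\ln l}\Big)^{1/\gamma}\le m\le C(l\ln l)^{1+1/q}
\]
for both source classes. The two exponents meet as $k\to\infty$. For sequences of equal length, as used in \cite{HM}, we have $1/\gamma=2-2/k$. No balance between the number of sequences and their common length therefore comes near (\ref{eq:budget}).

\section{Conclusions}

Sources with hidden state are harder to learn than Markov chains, but only moderately. For FSM sources, a frozen coder with a bounded number of states needs order $l\ln l$ training symbols to beat universal coding, in place of $l/\ln l$. For general hidden Markov sources at most one more logarithm is needed. Neither result requires mixing or identifiability, and the same coder remains good for arbitrarily long test sequences.

The training is this moderate only if two conditions are met. The coder must be able to recover from events it has not seen (Proposition \ref{prop:plug}), and the training sequences must have many different lengths (Theorem \ref{thm:few}). A plug-in coder, or a single training length, can make the amount nearly quadratic.

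Several questions remain open. We have not closed the factor $\ln m$ between the bounds for hidden Markov sources. The tight FSM bound uses $2k$ coder states, and with $k$ states we have only (\ref{eq:hmmavg}). The constants in Theorem \ref{thm:fsm} are not matched in their dependence on $k$ and $K$. Both learners search a grid, which takes time polynomial in $m$ but exponential in $d$. Finally, our training lengths are fixed in advance. A learner that decides from the data when to stop reading a sequence might avoid the logarithm that comes from sharing the budget among time scales.

\begin{thebibliography}{99}
\bibitem{HM} A. H{\o}st-Madsen, ``Bounds for learning lossless source coding,'' arXiv:2009.08562, 2020; also in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{Ris} J. Rissanen, ``Complexity of strings in the class of Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 4, 1986.
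\bibitem{ZH} M. Zaeri Amirani and A. H{\o}st-Madsen, ``Learning source coding for general alphabets and finite state machines,'' in \emph{Proc. 59th Allerton Conference}, 2023.
\bibitem{AW} N. Abe and M. K. Warmuth, ``On the computational complexity of approximating distributions by probabilistic automata,'' \emph{Machine Learning}, vol. 9, pp. 205--260, 1992.
\bibitem{Cov} F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. T. Ash, A. Krishnamurthy, and D. J. Foster, ``The coverage principle: How pre-training enables post-training,'' arXiv:2510.15020, 2025.
\bibitem{DD} H. Pouransari et al., ``Dataset decomposition: Faster LLM training with variable sequence length curriculum,'' arXiv:2405.13226, 2024.
\bibitem{HJW} Y. Han, T. Jiang, and Y. Wu, ``Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes,'' in \emph{Proc. COLT}, 2024; arXiv:2404.15454.
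\bibitem{CM} X. Chen and Y. Ma, ``When do unlabeled states improve Markov prediction?'' arXiv:2612.18822, 2026.
\bibitem{HW} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol. 32, pp. 151--178, 1998.
\bibitem{PTW} J. Veness, M. White, M. Bowling, and A. Gy\"orgy, ``Partition tree weighting,'' in \emph{Proc. Data Compression Conference}, 2013.
\bibitem{Maj} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen, and N. Zhivotovskiy, ``Majority-of-three: The simplest optimal learner?'' in \emph{Proc. COLT}, 2024; arXiv:2403.08831.
\bibitem{vdG} S. van de Geer, \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{WY} Y. Wu and P. Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol. 48, no. 4, 2020.
\end{thebibliography}
\end{document}
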